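# A Short Proof of Asymptotic Normality for the Midpoint Estimator of Network Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent distance models place the nodes of a network in a geometric space whose curvature affects the pattern of ties. Wilkins-Reeves and McCormick estimate this curvature from the three sides and one median of a triangle, and their main theorem states that the estimator is asymptotically normal. We give a short, self-contained proof of that theorem. The estimating equation follows in every dimension from one linear relation between a midpoint and its endpoints. The existence, rate and limit law of the estimator then follow from the sign of the estimating function at two trial values. Separately, we show that the theorem's nondegeneracy assumption holds for every non-collinear triangle, as its authors expected.

## 1 Introduction

A latent distance model assigns each node of a network a position on a manifold and makes nearby nodes more likely to connect (Hoff et al., 2002). The curvature of the manifold affects which networks the model tends to generate, so it is natural to estimate it from data.

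Wilkins-Reeves and McCormick (2022), hereafter WM, do this with a single triangle. When the side lengths are held fixed, the distance from a vertex to the midpoint of the opposite side grows with the curvature. WM express this as an estimating equation (their Theorem 3) and solve it with estimated distances in place of the true ones. Their main result (their Theorem 4) states that the solution inherits asymptotic normality and rates of consistency from the distances.

Their proof first confines the triangle to a totally geodesic surface, using a Gram–Schmidt rotation, a reflection and a theorem on fixed sets of isometries. It then derives the equation in coordinates on that surface and differentiates it in the curvature. It ends with the implicit function theorem and the delta method.

We prove both theorems under the same assumptions, with two simplifications. First, the reduction to a surface and the coordinate calculation can be dropped. On a sphere or hyperboloid of any dimension, the midpoint of $y$ and $z$ is a multiple of $y+z$, and the equation is the inner product of this relation with the third vertex. Second, one application of the intermediate value theorem traps the estimator between two explicit numbers. The resulting inequality gives every asymptotic claim, with no implicit function to construct or differentiate.

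Section 2 states the results, and Section 3 comments on their scope. The whole proof of the main theorem is in Sections A.1 and A.2. Section A.3 proves a supplement on which the main theorem does not depend.

### 1.1 Literature Review

Determining a curvature from the distances among four points goes back to Wald (1935); Saucan (2004) surveys this theory. Xia (2021) defines a related curvature for triples. For networks, Gu et al. (2019) use triangle medians to detect the sign of the curvature, and Lubold et al. (2023) use eigenvalues of a transformed distance matrix.

The closest work is WM, which contains the only earlier proof of the theorem that we know. The estimator and the statements of Theorems 1 and 2 below are theirs. So is the slope formula (6), which we rederive by the chain rule.

Our tools are classical. The midpoint equation is the constant curvature form of Apollonius' theorem, and the description of a midpoint as a projected centroid is standard (see Russell, 2016). The functions $C_k,S_k,F_k$ below are standard in comparison geometry (Alexander et al., 2019), and Kume et al. (2026) use their analyticity to carry multidimensional scaling through zero curvature. Locating the root of a monotone estimating function from its signs is a familiar device (Huber, 1964; van der Vaart, 1998, Chapter 5), and it also underlies the scalar implicit function theorem.

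Our supplement, Theorem 3, is a differential version of two known facts. The angles of a triangle with fixed sides increase strictly with the curvature, and a non-collinear quadruple containing three points of a segment has at most one embedding curvature (see Saucan, 2004, Proposition 3.9 and Corollary 3.12). Strict monotonicity alone does not give the positive derivative that WM assume.

## 2 Methods

We fix notation for the three geometries, then state the identifying equation and the limit theorem. We end with the supplement on assumption (B3).

### 2.1 Geometric Environment

For real $k$ and $t$, define
$$
C_k(t)=\cos(t\sqrt k)=\sum_{j\ge0}\frac{(-k)^jt^{2j}}{(2j)!},\qquad S_k(t)=\int_0^tC_k(u)\,du,\qquad F_k(t)=\int_0^tS_k(u)\,du .
$$
All three are everywhere convergent power series in $(k,t)$. They satisfy $C_k=1-kF_k$ and $F_0(t)=t^2/2$. If $t>0$ and $kt^2<\pi^2$, then $S_k(t)>0$ and $C_k(t/2)>0$.

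**Canonical manifolds.** Let $\mathcal M^p(\kappa)$ be the complete, simply connected manifold of dimension $p\ge2$ and constant curvature $\kappa$. For $\kappa=0$ it is $\mathbb R^p$. For $\kappa\ne0$, put
$$
B(v,w)=v_0w_0+\operatorname{sign}(\kappa)\sum_{i=1}^pv_iw_i .
$$
Then $\mathcal M^p(\kappa)=\{w\in\mathbb R^{p+1}:B(w,w)=1\}$, with $w_0>0$ if $\kappa<0$. In these models the distances $d_{vw}$ and the unit speed geodesics $\gamma$ are given by
$$
B(v,w)=C_\kappa(d_{vw}),\qquad \gamma(t)=C_\kappa(t)\,\gamma(0)+S_\kappa(t)\,\gamma'(0) \tag{1}
$$
(Bridson and Haefliger, 1999, Chapter I.2).

### 2.2 Identifying Curvature

Fix $x,y,z\in\mathcal M^p(\kappa)$, let $m$ be the midpoint of $y$ and $z$, and write
$$
\mathbf d=(d_{xy},d_{xz},d_{yz},d_{xm})=(a,\,b,\,2h,\,\mu).
$$
We use $\kappa$ for the true curvature and $k$ for a trial value. The estimating function of WM is
$$
g(k,\mathbf d)=\frac1k\left[2C_k(\mu)-\frac{C_k(a)+C_k(b)}{C_k(h)}\right]
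=\frac{F_k(a)+F_k(b)-2F_k(h)}{C_k(h)}-2F_k(\mu). \tag{2}
$$
The second form comes from substituting $C_k=1-kF_k$, and it supplies the value at $k=0$.

Call $k$ *admissible* for $\mathbf d$ if $k\|\mathbf d\|_\infty^2<\pi^2$. The second form shows that $g$ is smooth on the open set of admissible pairs, so zero curvature needs no separate asymptotic analysis.

**Theorem 1 (Midpoint Curvature Equation).** *If $\kappa\, d_{yz}^2<\pi^2$, then $g(\kappa,\mathbf d)=0$.*

The proof is in Section A.1. The hypothesis excludes only antipodal $y$ and $z$, for which $g$ is undefined.

Let $M(k)$ denote the length of the corresponding median of the triangle with sides $a,b,2h$ in curvature $k$. Thus $M(\kappa)=\mu$.

### 2.3 Estimating Curvature

Given an estimate $\hat{\mathbf d}$ of $\mathbf d$, indexed by $n$, the curvature is estimated by solving
$$
g(\hat\kappa,\hat{\mathbf d})=0. \tag{3}
$$

**Theorem 2 (Asymptotic Normality).** *Assume that*

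- *(B1) $r(n)(\hat{\mathbf d}-\mathbf d)\to_d N(0,\Sigma)$, for a rate $r(n)\to\infty$;*
- *(B2) $\kappa<(\pi/\max\{d_{xy},d_{xz},d_{yz},d_{xm}\})^2$;*
- *(B3) $M'(\kappa)>0$.*

*Then there is a fixed open interval $J\ni\kappa$ in which, with probability tending to one, equation (3) has exactly one solution $\hat\kappa$. This solution satisfies*
$$
r(n)(\hat\kappa-\kappa)\to_d N\!\left(0,\ \frac{\nabla_{\mathbf d}\,g(\kappa,\mathbf d)^\top\,\Sigma\,\nabla_{\mathbf d}\,g(\kappa,\mathbf d)}{\big(\partial_k g(\kappa,\mathbf d)\big)^2}\right). \tag{4}
$$
*If (B1) is weakened to consistency of $\hat{\mathbf d}$, the existence and uniqueness statement still holds. In that case $\|\hat{\mathbf d}-\mathbf d\|=o_P(s(n))$ implies $\hat\kappa-\kappa=o_P(s(n))$, for any positive sequence $s(n)$.*

The proof is in Section A.2. The matrix $\Sigma$ may be singular, and $\hat\kappa$ may be defined arbitrarily on the exceptional event.

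Some restriction on the range of $\hat\kappa$ is necessary. For example, the Euclidean distances $\mathbf d=(5,5,6,4)$ satisfy $g(k,\mathbf d)=0$ at $k=(2\pi j)^2$ for every integer $j$. The solution in $J$ is the one selected by the implicit function in the proof of WM.

### 2.4 Verifying (B3) and Choosing the Root

WM verify (B3) for non-collinear Euclidean triangles and expect it to hold in the other two geometries. The next result confirms this. It also identifies $\hat\kappa$ without reference to the unknown interval $J$.

**Theorem 3.** *Assume (B2), and suppose that no complete geodesic contains all of $x,y,z$. Then (B3) holds. Moreover, for every $\mathbf d'$ sufficiently close to $\mathbf d$, the function $g(\cdot,\mathbf d')$ has at most one admissible zero.*

The proof is in Section A.3. For such a triangle, with probability tending to one, the estimator of Theorem 2 is therefore the only solution of (3) in $\big(-\infty,\ \pi^2/\|\hat{\mathbf d}\|_\infty^2\big)$.

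## 3 Discussion

The proof of Theorem 2 uses the manifold only through the vector $\mathbf d$. It therefore also covers the interpretation that WM give for variable curvature, in which $\kappa$ is the curvature of a canonical surface that realizes the four distances.

As in WM's statement, (B1) is a hypothesis on the distance estimator. Whether a particular network estimator satisfies it is a separate question, which we do not address. Nor do we treat the bias caused by an inexact midpoint.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Let $\gamma$ be a unit speed geodesic with $\gamma(-h)=y$, $\gamma(0)=m$ and $\gamma(h)=z$. Suppose $\kappa\neq0$. Since $C_\kappa$ is even and $S_\kappa$ is odd, (1) gives
$$
y+z=2C_\kappa(h)\,m .
$$
Applying $B(x,\cdot)$ yields $C_\kappa(a)+C_\kappa(b)=2C_\kappa(h)C_\kappa(\mu)$, which is the claim. For $\kappa=0$ the claim reads $a^2+b^2=2\mu^2+2h^2$, which is the parallelogram law for $x-m$ and $y-m$. $\square$

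### A.2 Proof of Theorem 2

By (B2), $g$ is smooth near $(\kappa,\mathbf d)$. Write $\lambda=\partial_kg(\kappa,\mathbf d)$.

**The slope is positive.** Theorem 1, applied in curvatures $k$ near $\kappa$, gives
$$
g\big(k,(a,b,2h,M(k))\big)=0. \tag{5}
$$
By (2), $\partial_\mu g=-2S_k(\mu)$. Differentiating (5) at $\kappa$ therefore gives
$$
\lambda=2S_\kappa(\mu)\,M'(\kappa). \tag{6}
$$
Here $\mu>0$, since $\mu=0$ would force $a=b=h$ and $M\equiv0$, contrary to (B3). So $\lambda>0$ by (B2) and (B3). By continuity, there are an open interval $J\ni\kappa$ and an $\eta>0$ such that $g(\cdot,\mathbf d+\delta)$ is smooth and strictly increasing on $J$ whenever $\|\delta\|\le\eta$.

**Two trial values trap the root.** Put
$$
v=-\nabla_{\mathbf d}\,g(\kappa,\mathbf d)/\lambda,\qquad k_\pm=\kappa+v^\top\delta\pm\|\delta\|^{3/2}.
$$
Expand $g$ about its zero $(\kappa,\mathbf d)$. The terms linear in $\delta$ cancel by the choice of $v$, leaving
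$$
g(k_\pm,\mathbf d+\delta)=\pm\lambda\|\delta\|^{3/2}+O(\|\delta\|^2).
$$
After decreasing $\eta$, we thus have $k_\pm\in J$ and $g(k_-,\mathbf d+\delta)\le0\le g(k_+,\mathbf d+\delta)$ for all $\|\delta\|\le\eta$. Hence $g(\cdot,\mathbf d+\delta)$ has exactly one zero in $J$, and that zero lies in $[k_-,k_+]$.

**Conclusion.** Take $\delta=\hat{\mathbf d}-\mathbf d$. Under either hypothesis on $\hat{\mathbf d}$, the event $\|\delta\|\le\eta$ has probability tending to one. On this event $\hat\kappa$ exists, is unique in $J$, and satisfies
$$
\big|\hat\kappa-\kappa-v^\top\delta\big|\le\|\delta\|^{3/2}. \tag{7}
$$
Under (B1), $r(n)\|\delta\|^{3/2}=O_P(r(n)^{-1/2})=o_P(1)$ and $r(n)\,v^\top\delta\to_dN(0,v^\top\Sigma v)$. Slutsky's lemma gives (4). Inequality (7) also gives $|\hat\kappa-\kappa|\le(\|v\|+\eta^{1/2})\|\delta\|$, which proves the statement on rates. $\square$

### A.3 Proof of Theorem 3

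By hypothesis $h>0$, and $x$ lies off the geodesic through $y,m,z$. By (B2), this is the only geodesic through $m$ and either of $y,z$. The triangles $xmy$ and $xmz$ are therefore nondegenerate:
$$
|\mu-h|<t<\mu+h\qquad\text{for } t\in\{a,b\}. \tag{8}
$$
These inequalities persist near $\mathbf d$. We first show that for any vector $(a,b,2h,\mu)$ satisfying (8), the function $g$ has at most one admissible zero in $k$, and that $\partial_kg>0$ at such a zero.

For $t\in\{a,b\}$, let $e_t=(\mu+h-t)/2$, so that $0<e_t<\min\{\mu,h\}$. For admissible $k$, set
$$
P_t(k)=\frac{S_k(\mu-e_t)}{S_k(\mu)}\cdot\frac{S_k(h-e_t)}{S_k(h)} .
$$
This is the classical half-angle expression for $\sin^2(\theta/2)$, where $\theta$ is the angle between the sides $\mu$ and $h$ of a triangle with third side $t$. The addition formula for the cosine gives
$$
2C_k(\mu)C_k(h)=C_k(\mu+h)+C_k(\mu-h),\qquad F_k(u+w)-F_k(u-w)=2S_k(u)S_k(w).
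$$
Applying these in turn to (2), with $k=0$ covered by continuity, we obtain
$$
\begin{aligned}
C_k(h)\,g&=\sum_{t=a,\,b}\big[F_k(t)-F_k(\mu-h)\big]-\big[F_k(\mu+h)-F_k(\mu-h)\big]\\
&=2S_k(\mu)S_k(h)\,\big[P_a(k)+P_b(k)-1\big].
\end{aligned}
$$
On the admissible interval, $g$ is thus a smooth positive multiple of $P_a+P_b-1$.

For $u>0$ and $ku^2<\pi^2$, Euler's product $S_k(u)=u\prod_{j\ge1}\big(1-ku^2/(j\pi)^2\big)$ gives
$$
\partial_k\log S_k(u)=-\sum_{j\ge1}\frac1{(j\pi/u)^2-k},
$$
which is strictly decreasing in $u$. Both ratios in $P_t$ therefore have positive logarithmic derivative in $k$, and $P_a'+P_b'>0$. It follows that $g$ has at most one admissible zero, and that $\partial_kg>0$ there.

Now return to the true distances. By Theorem 1 and what we have just shown, $\partial_kg(\kappa,\mathbf d)>0$. The non-collinear triangle $xyz$ satisfies the strict triangle inequalities, and its perimeter is less than $2\pi/\sqrt\kappa$ if $\kappa>0$. A triangle with the same sides therefore exists in every curvature $k$ near $\kappa$. Its median $M(k)$ is determined uniquely by (5), because $F_k$ is strictly increasing on $\{t\ge0:kt^2\le\pi^2\}$. Since $\partial_\mu g(\kappa,\mathbf d)=-2S_\kappa(\mu)\ne0$, the implicit function theorem shows that $M$ is differentiable at $\kappa$. Formula (6) then gives $M'(\kappa)>0$. $\square$
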